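# Geometric Rounding: A Short Proof of the Harmonic Bound by Folding the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the central estimate for geometric rounding, a dependent rounding scheme that assigns all items by means of one random point of the simplex. If $r$ items have a positive fractional assignment to a destination, each at most $y$, then the destination is used with probability at most $H_r\,y$, where $H_r=1+\frac12+\dots+\frac1r$. The original proof uses exponential variables, a correlation inequality and a chain of integral estimates. Ours folds the simplex onto one of its cells and counts.

We also derive the known guarantees of the scheme for winner determination with single-minded players and one copy of each item, for hub location with uniform interhub distances, for set cover, and for non-metric uncapacitated facility location. An example shows that the factor $H_r$ in the estimate cannot be lowered.

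## 1. Introduction

Many approximation algorithms solve a linear relaxation and round its solution at random. In an allocation problem the items should not be rounded independently, since the objective rewards sending them to a common destination. Geometric rounding, proposed by Ge, Ye and Zhang [6], creates the required dependence by using a single random point for all items. Ge, He et al. [5] developed it into a general method for packing, covering and location problems.

The main estimate of [5], its Theorem 8, bounds the probability that a destination is used by $H_r$ times the largest of the $r$ positive fractions assigned to it. The logarithmic approximation ratios of that paper follow from it. The theorem is printed with $\ln r$ in place of $H_r$. This is a slip in the last step of the proof, which arrives at $H_r$ and then writes $H_r\le\ln r$. The printed bound already fails for $r=1$, and $H_r$ is the best possible factor for every $r$ (Section 3.2).

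The proof in [5] expresses the random point through exponential variables and establishes a positive correlation inequality in an appendix. It then bounds the resulting integral by two changes of variable and a monotonicity argument.

The same rounding rule was later studied under the name of exponential clocks. Buchbinder, Naor and Schwartz [2] applied it to multiway cut and, with a logarithmic loss, to set cover. Ma [10] analysed it for arbitrary fractional assignments. His proof uses a Poisson process, a union bound and the integral $\int_0^\infty\min\{1,re^{-t}\}\,dt$. It is shorter than the original, but it gives the factor $1+\ln r$, which exceeds $H_r$ for all $r\ge2$. For arbitrary fractional assignments, we know of no earlier proof of the factor $H_r$ for this rule other than that of [5].

The paper contains the following.

1. We prove the bound with the factor $H_r$ from one lemma and one line of counting. The lemma rests on the fact that an affine bijection between simplices preserves the uniform distribution. No exponential variable, correlation inequality, threshold or calculus is needed.

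2. We make the applications self-contained by proving Theorem 2 of [5], on winner determination, and Theorem 10 of [5], on minimization problems. As in [5], the hub location result assumes uniform interhub distances. These deductions are condensed forms of known arguments. We do not treat multi-unit auctions.

The new ingredient is the folding lemma, Lemma 5. The counting that follows it combines two classical ideas. One is to measure a union by sharing each point equally among the sets containing it, as in Karp, Luby and Madras [8]. The other is to charge $1/\ell$ to the $\ell$th element of an ordering, as in Chvátal's analysis of greedy set cover [3]. Young [12] gives a harmonic bound for a sequential sampling scheme for set cover.

In Section 2 we describe the rounding and apply it to winner determination. In Section 3 we prove the main theorem, using only Lemma 1 from Section 2, and apply it to minimization problems. Section 4 contains closing remarks.

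## 2. The rounding scheme and winner determination

Let $\Delta_k=\{x\in\mathbb R^k: x\ge0,\ \sum_t x_t=1\}$, with vertices $v_1,\dots,v_k$ and with volume normalized to 1. Inequalities between vectors are coordinatewise.

For $x\in\Delta_k$ and an index $s$ with $x_s>0$, the *cell* $A_{x,s}$ is the simplex obtained from $\Delta_k$ by replacing the vertex $v_s$ with $x$. It has the same base as $\Delta_k$ and relative height $x_s$, so its volume is $x_s$. These cells and the following description of them go back to Dempster [4]; see also [7, Lemma 2.1].

**Lemma 1.** *Let $x,u\in\Delta_k$ and $x_s>0$. Then $u\in A_{x,s}$ if and only if $u\ge (u_s/x_s)\,x$, that is, if and only if $s$ minimizes $u_t/x_t$ over the indices $t$ with $x_t>0$.*

*Proof.* In a representation $u=\lambda x+\sum_{t\ne s}w_tv_t$, coordinate $s$ forces $\lambda=u_s/x_s$, and then $w_t=u_t-\lambda x_t$. These coefficients sum to 1, so $u\in A_{x,s}$ exactly when they are nonnegative. ∎

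Hence the cells of $x$ cover $\Delta_k$ and overlap only in sets of volume zero.

**Algorithm: Geometric rounding (GRA).**

1. Obtain a fractional assignment $x_i\in\Delta_k$ for each item $i$ from the LP relaxation.
2. Draw one point $u$ uniformly from $\Delta_k$.
3. Assign item $i$ to the index $s$ with $u\in A_{x_i,s}$, taking the smallest such index in case of a tie.

Item $i$ goes to $s$ with probability $x_{i,s}$.

### 2.1 The winner determination problem

There are $n\ge2$ players and one copy of each item. Player $j$ gains $\nu_j\ge0$ on receiving all of a nonempty bundle $S_j$, and gains nothing otherwise. The relaxation is

$$
\text{maximize }\sum_j\nu_j\xi_j\quad\text{subject to}\quad x_i\in\Delta_n\ \ \forall i,\qquad 0\le\xi_j\le x_{i,j}\ \ \forall j,\ i\in S_j .
$$

**Theorem 2** ([5, Theorem 2]). *If every bundle has at most $r$ items, the GRA returns a feasible allocation whose expected value is at least $\max\{\frac1r,\frac1{n-1}\}$ times the optimum.*

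It suffices to find one large cell inside an intersection of cells. The next lemma does this. It is a condensed form of the computations in [5], Angel and Spinka [1], and Moulton and Jiang [11].

**Lemma 3.** *Let $S$ be a nonempty set of items with $a=\min_{i\in S}x_{i,s}>0$. Put $M_t=\max_{i\in S}x_{i,t}$ and $D=a+\sum_{t\ne s}M_t$. Then all items of $S$ go to $s$ with probability at least $a/D$.*

*Proof.* Define a point $z$ of the simplex by $z_s=a/D$ and $z_t=M_t/D$ for $t\ne s$. For every $i\in S$ we have $z/z_s\ge x_i/x_{i,s}$, so $A_{z,s}\subseteq A_{x_i,s}$ by Lemma 1. The cell $A_{z,s}$ has volume $a/D$. ∎

*Proof of Theorem 2.* Each item goes to exactly one player, so the allocation is feasible. For a player $j$ with $\xi_j>0$, apply Lemma 3 with $S=S_j$ and $s=j$, and note that $a\ge\xi_j$. We have $D\le\sum_tM_t\le|S_j|\le r$. Also $M_t\le1-a$ for $t\ne j$, so $D\le a+(n-1)(1-a)\le n-1$. Thus player $j$ receives $S_j$ with probability at least $\xi_j/\min\{r,n-1\}$. Multiply by $\nu_j$ and sum. ∎

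## 3. The harmonic bound and minimization problems

We now call the items *cities* and the destinations *hubs*. A hub is opened when some city is assigned to it.

### 3.1 The probability of opening a hub

Fix a hub $s$. Let $\hat y_s$ be the indicator that it is opened, and let $C_s=\{i:x_{i,s}>0\}$.

**Theorem 4** ([5, Theorem 8], with its constant corrected). *For any finite family of points $x_i\in\Delta_k$ and any $y_s\ge\max_i x_{i,s}$,*

$$
E[\hat y_s]\le H_{|C_s|}\,y_s .
$$

For $i\in C_s$ write $A_i=A_{x_i,s}$. Define the *bid* $b_i=b_i(u)$ of city $i$ to be the largest number such that

$$
u\ \ge\ \frac{b_i}{x_{i,s}}\,x_i. \tag{1}
$$

The following lemma turns the single point $u$ into a uniform point of each cell $A_i$, in such a way that a low bidder's point lies in many cells.

**Lemma 5 (Folding).** *There are points $p_i=p_i(u)$, $i\in C_s$, such that*

*(a) $p_i$ is uniformly distributed on $A_i$;*

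*(b) $p_i\in A_j$ for every $j\in C_s$ with $b_j\ge b_i$.*

*Proof.* Let $t$ be the hub to which $u$ assigns city $i$. By Lemma 1,

$$
u=\frac{b_i}{x_{i,s}}\,x_i+w,\qquad w\ge0,\quad w_t=0 .
$$

Move the weight $w_s$ from vertex $v_s$ to vertex $v_t$:

$$
p_i=u+w_s(v_t-v_s).
$$

(a) If $t=s$, this map is the identity. If $t\ne s$, it is the affine bijection from $A_{x_i,t}$ onto $A_i$ that sends $v_s$ to $v_t$ and fixes the other vertices. Given $t$, the point $u$ is uniform on $A_{x_i,t}$. So $p_i$ is uniform on $A_i$, whatever the value of $t$.

(b) Coordinate $s$ of $p_i$ equals $b_i$, and no other coordinate has decreased. If $b_j\ge b_i$, then (1) gives, for every $l\ne s$,

$$
p_{i,l}\ \ge\ u_l\ \ge\ \frac{b_j}{x_{j,s}}\,x_{j,l}\ \ge\ \frac{p_{i,s}}{x_{j,s}}\,x_{j,l}.
$$

Hence $p_i\in A_j$ by Lemma 1. ∎

*Proof of Theorem 4.* Let $N(p)$ be the number of cities $i\in C_s$ with $p\in A_i$. For each $u$, order the cities by decreasing bid, breaking ties arbitrarily. By (b), the city $i$ in position $\ell$ has $N(p_i)\ge\ell$. Thus $\sum_{i\in C_s}1/N(p_i)\le H_{|C_s|}$ for every $u$.

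When hub $s$ is opened, share one unit equally among the cities assigned to it. By (a),

$$
E[\hat y_s]=\sum_{i\in C_s}x_{i,s}\,E\Big[\frac1{N(u)}\,\Big|\,u\in A_i\Big]
=E\Big[\sum_{i\in C_s}\frac{x_{i,s}}{N(p_i)}\Big]\le H_{|C_s|}\,y_s. \qquad ∎
$$

### 3.2 Hub location, facility location and set cover

In the hub location problem there are $n$ cities and $k$ hubs. The data are demands $d_{ij}$, city-to-hub distances $c_{is}$ and opening costs $c_s$, all nonnegative. We assume that any two distinct hubs are at the same distance $L\ge0$. Each city is assigned to an open hub, and the demand from $i$ to $j$ travels through the hubs of $i$ and $j$. The relaxation in [5], modelled on that of Kleinberg and Tardos [9], is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{i,j,s}(d_{ij}+d_{ji})\,c_{is}\,x_{i,s}\;+\;L\sum_{i,j}d_{ij}\,\delta_{ij}\;+\;\sum_s c_sy_s\\
\text{subject to}\quad&x_i\in\Delta_k,\qquad x_{i,s}\le y_s\qquad\forall i,s,
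\end{aligned}
$$

where $\delta_{ij}=\frac12\sum_s|x_{i,s}-x_{j,s}|$ is linearized in the usual way.

The non-metric uncapacitated facility location problem (UFLP) has arbitrary nonnegative connection costs and no middle term. Weighted set cover keeps only the last term, and requires $x_{i,s}=0$ unless element $i$ belongs to set $s$.

**Theorem 6** ([5, Theorem 10]). *The expected cost of the GRA is at most the optimum multiplied by*

- *$\max\{2,H_n\}$ for hub location with $n$ cities and uniform interhub distances;*
- *$H_n$ for the non-metric UFLP with $n$ clients;*
- *$H_r$ for weighted set cover with sets of size at most $r$.*

*Proof.* City $i$ goes to hub $s$ with probability $x_{i,s}$, so the expected connection cost equals its LP value. Theorem 4 bounds the opening cost, since $|C_s|\le n$ in general and $|C_s|\le r$ for set cover.

For the interhub cost, note that

$$
\sum_s\min\{x_{i,s},x_{j,s}\}=1-\delta_{ij},\qquad \sum_s\max\{x_{i,s},x_{j,s}\}=1+\delta_{ij}.
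$$

Apply Lemma 3 to $S=\{i,j\}$, for which $D\le1+\delta_{ij}$, and sum over $s$. The two cities share a hub with probability at least $(1-\delta_{ij})/(1+\delta_{ij})\ge1-2\delta_{ij}$. So the expected interhub cost is at most twice its LP value. ∎

**Remark.** The factor in Theorem 4 cannot be lowered, even for optimal LP solutions. This is clear when $|C_s|=1$. For $r\ge2$, consider covering the grid $\{1,\dots,r\}^q$ by its axis-parallel lines, each of cost 1. Put $x_{i,s}=y_s=1/q$ whenever $i\in s$. This solution has value $r^{q-1}$. It is optimal because every feasible solution satisfies $r^q=\sum_{i,s}x_{i,s}\le r\sum_sy_s$.

Any $m\ge1$ points of a line $s$ lie on $1+m(q-1)$ lines in total. By Lemma 1, they all go to $s$ exactly when $u_s$ is the smallest of the corresponding coordinates of $u$, ties aside. Symmetry and inclusion–exclusion give

$$
\frac{E[\hat y_s]}{y_s}=\sum_{m=1}^r(-1)^{m-1}\binom rm\frac{q}{1+m(q-1)}\ \longrightarrow\ \sum_{m=1}^r\frac{(-1)^{m-1}}{m}\binom rm=H_r\qquad(q\to\infty).
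$$

Since $H_r>\ln r$, the bound with $\ln r$ fails for every $r$.

## 4. Concluding Remarks

The fold realizes all the conditional laws "given that city $i$ goes to hub $s$" on one probability space, where a single ordering controls them. Two further facts can be read from it.

First, let $a_1\ge\dots\ge a_r$ be the positive fractions assigned to $s$. The rearrangement inequality, applied in the last step of the proof of Theorem 4, gives the finer bound

$$
E[\hat y_s]\le a_1+\frac{a_2}2+\dots+\frac{a_r}r .
$$

Second, suppose $r\ge1$ and let $Q=\bigcap_{i\in C_s}A_i$. The point of the lowest bidder always lies in $Q$, so

$$
1\le\sum_{i\in C_s}P(p_i\in Q)=\operatorname{vol}(Q)\sum_{i\in C_s}\frac1{x_{i,s}} .
$$

Applied to the items of one bundle, this recovers the factor $1/r$ of Theorem 2. The packing factor $1/r$ and the covering factor $H_r$ therefore both follow from Lemma 5.
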